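# Catastrophic Divergence of the Kalman Like Particle Filter: Lower Bounds on the Number of Particles for Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman like particle filter (KLPF) of Sukhavasi and Hassibi estimates the state of a linear Gaussian system from quantized measurements. They left open how many particles it needs. We show that no fixed number suffices in general, even for stable systems. We assume a steady state Kalman gain and interval quantizers that do not depend on the particles. On an explicit stable second order system, the estimate diverges exponentially, almost surely, for every number of particles. This happens with the sign of the measurement and with the sign of the optimal filter's innovation, and we determine the growth up to a bounded factor. Every fixed quantizer with at least two levels, scaled to the output, fails on a system of the same family. With a dithered one bit quantizer, keeping the mean squared error bounded at time $n$ takes $e^{\Theta(n)}$ particles. For a general stable system, let $r$ be the joint spectral radius of the open loop and Kalman closed loop matrices on their reachable subspace. The error is bounded under every policy if $r<1$, and its worst case growth factor is exactly $r$ if $r>1$.

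## I. Introduction

A sensor with little power or bandwidth can report only a few bits of each measurement. The conditional law of the state is then not Gaussian, and the fusion center must approximate it. One can keep a Gaussian approximation, as in the sign of innovations filter [2], or use a particle filter such as the bootstrap filter [3]. Sukhavasi and Hassibi [1] combine the Kalman recursion with particles; see also [4]. Each particle of their KLPF is a Kalman filter fed with measurements sampled from the reported cells. They give limit theorems at a fixed time and report nearly optimal performance with tens to hundreds of particles. They close by asking how many particles are necessary.

Earlier work does not settle this question. Whiteley [6] proves time uniform variance bounds under drift conditions. Kelly and Stuart [7] prove ergodicity and accuracy of optimal proposal filters with any fixed number of particles, for bounded dynamics and unquantized observations. On the negative side, full adaptation [5] can increase the asymptotic variance [8], and an unlikely observation record can require many particles [9]. Gerber [10] shows that a particle filter makes errors of a fixed size infinitely often. None of these results makes the estimate of a stable signal escape to infinity. That behavior, called catastrophic filter divergence, was proved for ensemble Kalman filters on a nonlinear model by Kelly, Majda and Tong [11].

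The closest observation we know of is due to Magland [12]. He finds numerically that a fully adapted filter for uniformly quantized moving averages can lose track, and attributes this to amplification by the inverse filter. His cells are all bounded, whereas the mechanism below relies on unbounded cells.

We prove that the KLPF diverges catastrophically. A large particle follows the open loop dynamics while it agrees with a saturated quantizer, and the Kalman closed loop dynamics otherwise. Both are stable, but switching between them need not be. Theorem 3.2 gives the resulting worst case growth rate. Theorem 4.1 shows that ordinary quantizers produce unstable switching on almost every record. Theorems 5.1 and 5.2 bound the number of particles. The bootstrap filter cannot diverge in this way, so the KLPF can be unboundedly worse than the filter it was designed to improve.

### A. Notation

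1. $u_{i:j}$ stands for $(u_i,\dots,u_j)$, and $|\cdot|$ is the Euclidean norm.
2. $Z$ is a standard normal variable, and $\|X\|_4=(\mathbb E|X|^4)^{1/4}$.
3. $\pi_I(z)$ is the point nearest to $z$ in the closure of an interval $I$.
4. A matrix is stable if its spectral radius is less than one.
5. $c,C$ are positive constants that may change from line to line. They never depend on time or on the number of particles.

## II. Problem Statement and Background

Consider
$$x_{n+1}=Fx_n+Gw_n,\qquad y_n=Hx_n+v_n,$$
with $x_n\in\mathbb R^d$, scalar $y_n$ and stable $F$. The initial state and the white noises $w_n\sim N(0,W)$, $v_n\sim N(0,R)$ are independent centered Gaussians.

Throughout, the covariance $P$ of $x_0$ is the stabilizing solution of the Riccati equation. We assume $HPH^T+R>0$ and scale $y_n$ so that this number is one. Put
$$K=PH^T,\qquad h=HF,\qquad A=F-Kh.$$
Then $A$ is stable, and $\xi_n=\mathbb E[x_n\mid y_{0:n}]$ satisfies
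$$\xi_n=F\xi_{n-1}+K\nu_n,\qquad \nu_n=y_n-h\xi_{n-1},\qquad \xi_{-1}=0,\tag{1}$$
where the $\nu_n$ are independent standard normals. Hence $y_n=\sum_{k=0}^n g_k\nu_{n-k}$, with $g_0=1$ and $g_k=HF^kK$ for $k\ge1$.

**Definition 1 (Policy).** A policy chooses, from $n$ and $q_{0:n-1}$, a partition of $\mathbb R$ into finitely many intervals of positive length. The output $q_n$ names the cell $I_n$ containing $y_n$. The partitions may also depend on an independent dither known to the fusion center. We call $(I_n)$ the *record*.

**Alg 1. The KLPF [1].** Fix integers $M,\alpha\ge1$ and put $N=M\alpha$. Start with $N$ particles $\xi^i_{-1}=0$. At time $n$:

1. Give each particle the weight $\mathbb P(h\xi^i_{n-1}+Z\in I_n)$.
2. Draw $M$ parents independently, with probabilities proportional to the weights.
3. Give each parent $\xi$ exactly $\alpha$ children. For each child, set $z=h\xi$, draw $Y$ independently from $N(z,1)$ conditioned on $I_n$, and form $F\xi+K(Y-z)$.
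4. Output the average $\hat x_n^N$ of the $N$ children.

Let $\mathcal E_n=\mathbb E|x_n-\hat x^N_n|^2$ and $V=\sup_n\mathbb E|x_n|^2<\infty$. The optimal estimate $\hat x_n$, the conditional mean given the record up to time $n$, has mean squared error at most $V$. So does the constant estimate $0$. Most of our lower bounds concern the predicted output $h\hat x_n^N$, and pass to the error through
$$\mathcal E_n\ge \frac{\mathbb E|h\hat x^N_n|^2}{2|h|^2}-V.\tag{2}$$

We use two standard inequalities. A real random variable with a log-concave density falls on each side of its mean with probability at least $1/e$ [13]. A standard Gaussian vector conditioned on a convex set has covariance at most the identity [14]. A record confines $\nu_{0:n}$ to a convex set, so
$$\operatorname{tr}\operatorname{Cov}(\xi_n\mid I_{0:k})\le V\qquad(k\le n).\tag{3}$$

## III. A Switched Linear Characterization of the KLPF

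The sampling step is a projection, up to an error of unit size.

**Lemma 3.1.** Let $Y$ be $N(z,1)$ conditioned on an interval $I$, and let $u=Y-\pi_I(z)$. Then $\mathbb P(|u|\le t)\ge\mathbb P(|Z|\le t)$ for all $t\ge0$.

*Proof.* It suffices to show that the density of $|u|$ relative to that of $|Z|$ is nonincreasing. If $z$ is in the closure of $I$, this ratio at $t$ is proportional to the number of points $z\pm t$ in $I$. If $z$ is at distance $D>0$ from $I$, it is proportional to $e^{-Dt}$ up to the length of $I$, and is zero afterwards. ∎

Let $U_n$ be the largest $|u|$ among the $N$ draws at time $n$. Conditionally on the signal, the record and all earlier draws,
$$\mathbb P(U_n\le t)\ge\mathbb P(|Z|\le t)^N,\qquad \mathbb P(U_n>t)\le 2Ne^{-t^2/2}.\tag{4}$$
In particular, $\|U_n\|_4\le C\sqrt{\log 2N}$.

All particles lie in $\mathcal X=\operatorname{span}(K,FK,\dots,F^{d-1}K)$, which is invariant under $F$ and $A$. Restrict both matrices to $\mathcal X$, and define their joint spectral radius
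$$r=\lim_{T\to\infty}\ \max_{B_1,\dots,B_T\in\{F,A\}}\|B_T\cdots B_1\|^{1/T}.$$
For every $\lambda>r$ there is a norm in which $\|F\|,\|A\|\le\lambda$ [15]. For every $0<\lambda<r$, some product of some length $T$ has an eigenvalue of modulus greater than $\lambda^T$ [16].

**Theorem 3.2 (Worst Case Growth).**

(a) Let $\lambda>r$ and $\lambda\ne1$. There is a constant $C$, depending only on the system and $\lambda$, such that for every policy,
$$\|x_n-\hat x^N_n\|_4\le C\sqrt{\log 2N}\,\max(1,\lambda)^n.$$
In particular, $r<1$ implies $\sup_n\mathcal E_n\le C\log 2N$.

(b) If $r>1$, then for every $M$ and $\alpha$,
$$\sup_{\text{policies}}\ \limsup_{n\to\infty}\mathcal E_n^{1/(2n)}=r.$$
Policies with at most three cells suffice.

*Proof.* (a) Since $y_n\in I_n$, we have $\pi_{I_n}(z)=z+t(y_n-z)$ for some $t\in[0,1]$. Let $\delta$ be the parent minus $\xi_{n-1}$, and $\delta'$ the child minus $\xi_n$. Subtracting (1) gives
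$$\delta'=\big((1-t)F+tA\big)\delta+K\big(u-(1-t)\nu_n\big).$$
In the norm above, $D_n=\max_i\|\xi_n^i-\xi_n\|$ therefore satisfies
$$D_n\le\lambda D_{n-1}+\|K\|(U_n+|\nu_n|).$$
Iterate this, apply (4), and note that $x_n-\xi_n$ has a fixed Gaussian law.

(b) The upper bound follows from (a). For $1<\lambda<r$, choose $Q=B_T\cdots B_1$ and a nonzero complex functional $\psi$ on $\mathcal X$ with $\psi Q=\mu\psi$ and $|\mu|>\lambda^T$.

Use the single cell $\mathbb R$ at times $0,\dots,d-1$. Afterwards follow the word $B_1,\dots,B_T$ periodically. At a letter $F$ use the single cell, and at a letter $A$ use the thresholds $\pm C_0n$. For large $C_0$, Chebyshev's inequality gives $|y_n|<C_0n$ for all $n\ge1$ with probability at least $1/2$.

Suppose this holds, and that $U_n\le n$ for all $n\ge d$. Each child is then the current letter applied to its parent, plus a vector of norm at most $Cn$. Along any line of descent, the values $\zeta_k$ of $\psi$ at times $d-1+kT$ satisfy $|\zeta_{k+1}-\mu\zeta_k|\le C(k+1)$. Hence $|\mu^{-k}\zeta_k-\zeta_0|\le C_1$ for all $k$.

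Choose $\xi^*\in\mathcal X$ with $|\psi\xi^*|\ge C_1+2$. The first $d$ steps use unconditioned Gaussians, so with positive probability every particle at time $d-1$ satisfies $|\psi\xi-\psi\xi^*|\le1$. By (4), the bounds on $U_n$ then hold with positive conditional probability. On these events, all values $\mu^{-k}\zeta_k$ lie in the disk of radius $C_1+1$ about $\psi\xi^*$, and so does their average. Thus $|\psi\hat x^N_{d-1+kT}|\ge|\mu|^k$ for all $k$, and $\limsup\mathcal E_n^{1/(2n)}\ge\lambda$. ∎

If $d=1$, then $r\le\max(|F|,|A|)<1$. Divergence therefore needs at least two states.

## IV. Divergence With Quantized Measurements/Innovations

The policy in Theorem 3.2(b) is tailored to the system, and the proof uses a rare event. We now show almost sure divergence with ordinary quantizers. For $0<\rho<1$, let $\Sigma_\rho$ be the system
$$F=\rho\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}1\\2\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix},\qquad W=1,\quad R=0.$$
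Up to units, this is the tracking model of [1, Example 2] with damping and an exact sensor. Section VI treats $R>0$. Here $P=GG^T$, $K=G$, $\xi_n=x_n$ and $g_k=(2k+1)\rho^k$. For $\alpha=1$, the KLPF is exactly the fully adapted filter [5]. Let $\sigma_y^2=\sum_kg_k^2$.

In this section every partition has at least two cells. Put $s_n=1$ if $I_n$ is unbounded above, $s_n=-1$ if it is unbounded below, and $s_n=0$ otherwise. Let $\Theta_n$ be the largest absolute value of a finite endpoint of $I_n$.

A *run* in $(m,n]$ is a maximal block of consecutive times in that range on which $s$ is constant and nonzero. Define
$$L(m,n)=(n-m)\log\rho+\sum_{\text{runs in }(m,n]}\log(2\ell-1),$$
where $\ell$ is the length of the run. Put $L_n=L(-1,n)$ and $\gamma=\liminf_n L_n/n$. These quantities depend only on the record. Since $2(\ell+\ell')-1\le3(2\ell-1)(2\ell'-1)$, for $k\le m\le n$ we have
$$L(m,n)+(m-k)\log\rho\ \le\ L(k,n)\ \le\ L(k,m)+L(m,n)+\log3.\tag{5}$$

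**Theorem 4.1 (Almost Sure Divergence).** Consider $\Sigma_\rho$ in any of the following cases.

(a) $q_n=\operatorname{sign}(y_n)$ and $\rho=0.99$.

(b) $q_n=\operatorname{sign}(y_n-\mathbb E[y_n\mid q_{0:n-1}])$ and $0.87\le\rho<1$.

(c) A fixed partition into finitely many intervals, at least two, is applied to $y_n/\sigma_y$, and $\rho_0<\rho<1$. Here $\rho_0<1$ depends only on the partition.

Then there is a constant $\gamma_0>0$ such that, for every $M$ and $\alpha$, almost surely
$$\liminf_{n\to\infty}\frac1n\log|h\hat x^N_n|\ \ge\ \gamma\ \ge\ \gamma_0.$$
In cases (a) and (b), almost surely $\log|\hat x^N_n|=L_n+O(1)$ as $n\to\infty$.

Thus, in the one bit cases, adding particles changes the eventual size of the estimate only by a bounded random factor. In case (b) with $\rho=0.99$, one can take $\gamma_0=0.13$.

### A. An Invariant Pair of Cones

Write a particle as $(p,a)$, its position and velocity, and put $b=2p+a$. Its prediction is $z=\rho(p+a)=\rho(a+b)/2$. A child with sample $Y$ has
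$$p'=Y,\qquad a'=\rho a+2(Y-z)=2Y-z-\rho p.\tag{6}$$
In the coordinates $(a,b)$,
$$F=\rho\begin{bmatrix}1&0\\2&1\end{bmatrix},\qquad A=-\rho\begin{bmatrix}0&1\\0&1\end{bmatrix},\qquad K=\begin{bmatrix}2\\4\end{bmatrix}.$$
If $s_nz>0$, then $|\pi_{I_n}(z)-z|\le\Theta_n$. Otherwise $|\pi_{I_n}(z)|\le\Theta_n$. A child of $\xi$ is therefore
$$\xi'=\begin{cases}F\xi+K\omega,&s_nz>0,\\ A\xi+K\omega,&s_nz\le0,\end{cases}\qquad|\omega|\le\Theta_n+U_n.\tag{7}$$

**Lemma 4.2 (Escape).** Let $\sigma\in\{\pm1\}$ and $\beta>0$. Suppose that every particle at time $m$ has $\sigma a\ge\beta$ and $\sigma b\ge\beta$, and that
$$8\sum_{j\ge1}(2j+1)(\Theta_{m+j}+U_{m+j})\,e^{-L(m,m+j)}\le\beta.\tag{8}$$
Then $|h\hat x_n^N|\ge(\rho\beta/4)\,e^{L(m,n)}$ for all $n\ge m$. If no $s_n$ is zero, then also $\sup_{n\ge m}|\hat x_n^N|e^{-L(m,n)}<\infty$.

*Proof.* Define a reference trajectory from $\sigma_m=\sigma$ and $(\bar a_m,\bar b_m)=(1,1)$. If $s_n=\sigma_{n-1}$, call step $n$ *free* and set
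$$\sigma_n=\sigma_{n-1},\qquad(\bar a_n,\bar b_n)=\rho(\bar a_{n-1},\ \bar b_{n-1}+2\bar a_{n-1}).$$
Otherwise call it a *reset* and set
$$\sigma_n=-\sigma_{n-1},\qquad(\bar a_n,\bar b_n)=\rho(\bar b_{n-1},\ \bar b_{n-1}).$$

A maximal block of $f$ free steps starts with $\bar a=\bar b$. It multiplies $\bar b$ by $\rho^f(2f+1)$ and ends with $\bar b=(2f+1)\bar a$. A reset multiplies $\bar b$ by $\rho$. Each free block lies within a run, and every step of a run after its first is free. Hence
$$\bar b_n\ge e^{L(m,n)},\qquad \bar b_n\ge\bar a_n\ge\frac{\bar b_n}{2(n-m)+1}.$$
If no $s_n$ is zero, every run except possibly the first starts with a reset. In that case $\bar b_n\le3e^{L(m,n)}$.

Put $\epsilon_n=4\sum_{m<k\le n}(\Theta_k+U_k)/\bar a_k$. By (8), $\epsilon_n\le\beta/2$. Let $\beta'$ be the largest value of $\sigma a$ or $\sigma b$ at time $m$. We claim that every particle at time $n$ satisfies, coordinatewise,
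$$(\beta-\epsilon_n)(\bar a_n,\bar b_n)\le\sigma_n(a,b)\le(\beta'+\epsilon_n)(\bar a_n,\bar b_n).$$

This holds at time $m$. If it holds at time $n-1$, then every parent has $\sigma_{n-1}z>0$. So (7) applies $F$ at a free step and $A$ at a reset. Both $F$ and $-A$ have nonnegative entries and preserve the inequalities. Each coordinate of $K\omega$ is at most $(\epsilon_n-\epsilon_{n-1})\bar a_n$ in absolute value, which proves the claim. Averaging over the particles proves the lemma. ∎

The particles can enter these cones from any configuration.

**Lemma 4.3 (Entry).** Fix a record with all $\Theta_n\le\Theta$. Suppose $m\ge2$, $s_{m-1}=s_m=\sigma\ne0$ and $s_{m-2}\ne\sigma$. Condition on the filter up to time $m-2$. For any $\beta>0$, all particles at time $m$ satisfy $\sigma a,\sigma b\ge\beta$ with probability at least $\delta^N$, where $\delta=\frac12\mathbb P(Z\ge\beta+3\Theta)$.

*Proof.* By symmetry take $\sigma=1$. At time $m-2$, every particle has $p\le\Theta$. At time $m-1$, each draw satisfies $Y\ge\pi_{I_{m-1}}(z)\ge\max(z,-\Theta)$ with probability at least $1/2$. If all draws do, (6) gives $p\ge-\Theta$ and $a\ge-2\Theta$ for every particle. The next predictions then satisfy $z\ge-3\Theta$.

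At time $m$, each $Y-z$ is a standard normal conditioned to exceed some level. It is therefore at least $\beta+3\Theta$ with probability at least $\mathbb P(Z\ge\beta+3\Theta)$. In that case (6) gives $p\ge0$ and $a\ge\beta$, and so $b\ge\beta$. ∎

### B. Divergence on a Fixed Record

**Lemma 4.4.** Fix a record with all $\Theta_n\le\Theta$, and suppose $\gamma>\gamma'>0$.

(i) Almost surely, $\liminf_n n^{-1}\log|h\hat x_n^N|\ge\gamma$. If no $s_n$ is zero, then almost surely $\log|\hat x_n^N|=L_n+O(1)$.

(ii) There are a time $m$, determined by the record and $\gamma'$, and a constant $C=C(\rho,\Theta,\gamma')$ with the following property. With probability at least $e^{-CN}$, we have $|h\hat x_n^N|\ge e^{\gamma'(n-m)}$ for all $n\ge m$.

*Proof.* Let the *age* of a time be its position in its run, or zero if it is in no run. At age $j$,
$$L_n-L_{n-1}=\log\rho+\Delta_j,\qquad \Delta_0=\Delta_1=0,\qquad\Delta_j=\log\frac{2j-1}{2j-3}\quad(j\ge2).\tag{9}$$
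The $\Delta_j$ decrease for $j\ge2$. All runs are finite, since an infinite run would give $\gamma=\log\rho<0$.

Call $k$ *good* if $L_n-L_k\ge\gamma'(n-k)$ for all $n\ge k$. Since $L_n-\gamma'n\to\infty$, this sequence attains its minimum on every tail, so there are infinitely many good times.

If $k$ is good, the increment at $k+1$ is at least $\gamma'$, so $k+1$ has age $j\ge2$. The increments at ages $2,\dots,j-1$ are larger still. The first time of that run is therefore also good. Hence there are infinitely many $m\ge2$ of age two for which $m-1$ is good.

For each such $m$, (5) and $L_m-L_{m-1}\le\log3$ give
$$L(m,m+j)\ge\gamma'j-\log9.$$
Choose
$$\beta=\frac{36}{\rho}+72\sum_{j\ge1}(2j+1)(\Theta+j)e^{-\gamma'j}.$$
Then (8) holds whenever $U_{m+j}\le j$ for all $j\ge1$. By (4), this event has conditional probability at least $\delta_1^N$, where $\delta_1=\prod_{j\ge1}\mathbb P(|Z|\le j)>0$.

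By Lemma 4.3, the hypotheses of Lemma 4.2 thus hold at $m$ with probability at least $(\delta\delta_1)^N$, whatever the filter did up to time $m-2$. This proves (ii).

Let $\mathcal D$ be the event that these hypotheses hold at some time. Its conditional probability given the filter's past is at least $(\delta\delta_1)^N$ infinitely often. By Lévy's zero-one law, that conditional probability converges to the indicator of $\mathcal D$. Hence $\mathbb P(\mathcal D)=1$. Lemma 4.2 and (5) now give (i). ∎

*Proof of Theorem 4.1.* The record is independent of the filter's random numbers, so we may condition on it and apply Lemma 4.4. We need a uniform bound on the thresholds and a positive lower bound on $\gamma$.

*Case (b).* Given $q_{0:n-1}$, the law of $y_n$ is log-concave. Each value of $q_n$ therefore has conditional probability at least $1/e$. By (3) and Cauchy–Schwarz, $|\hat x_n-F\hat x_{n-1}|\le\sqrt{eV}$. Since $F$ is stable, the thresholds $h\hat x_{n-1}$ are bounded by a constant.

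Given $q_{0:n-2}$, time $n$ has age two with probability at least $e^{-2}$. Apply the strong law for bounded martingale differences to even and odd times separately. The times of age two then have lower density at least $e^{-2}$, so (9) gives
$$\gamma\ge e^{-2}\log3+\log\rho>0.$$

*Cases (a) and (c).* The thresholds are fixed. Extend $\nu_n$ to negative times and put $y_n^\circ=\sum_{k\ge0}g_k\nu_{n-k}$. This process is stationary and ergodic, and $\mathbb E|y_n-y_n^\circ|^2$ decays exponentially. The two outputs fall in different cells only if $|y_n-y_n^\circ|>n^{-2}$ or $y_n^\circ$ is within $n^{-2}$ of a threshold. By Borel–Cantelli, the two records eventually agree.

Let $P_j$ be the stationary probability of age $j$. The ergodic theorem gives
$$\gamma=\log\rho+\sum_{j\ge2}P_j\Delta_j.$$
The $P_j$ are nonincreasing for $j\ge1$. For the stationary record, put $D_J=\mathbb P(s_0\ne0,\ s_{-J}\ne s_0)$. Then $D_1=P_1$ and $D_J\le P_1+\dots+P_J$. Chebyshev's sum inequality, applied to $j=2,\dots,J$, yields
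$$\gamma\ge\log\rho+\frac{D_J-D_1}{J-1}\log(2J-1).\tag{10}$$

Summing the series $\sum_kg_kg_{k+J}$ gives $\sigma_y^2=(1+6\rho^2+\rho^4)/(1-\rho^2)^3$ and the correlation at lag $J$:
$$\cos\phi_J=\rho^J(1+\kappa J),\qquad \kappa=\frac{2(1-\rho^4)}{1+6\rho^2+\rho^4}.$$
Let $t_-\le t_+$ be the extreme thresholds, in units of $\sigma_y$. The derivative of a bivariate normal distribution function with respect to its correlation equals its density [17]. Integrating this identity gives
$$D_J=\frac1{2\pi}\int_0^{\phi_J}\Big(e^{-t_-^2/(1+\cos\phi)}+e^{-t_+^2/(1+\cos\phi)}\Big)\,d\phi.$$

In case (a), $D_J=\phi_J/\pi$, with $\phi_1<0.0102$ and $\phi_{25}>0.2317$. So (10) gives $\gamma>0.01143-0.01006>10^{-3}$.

In case (c), write $\rho=e^{-\varepsilon}$ and let $\varepsilon\to0$ with $J$ fixed. Then $\kappa=\varepsilon+O(\varepsilon^3)$ and $\phi_J=J\varepsilon+o(\varepsilon)$, so
$$\frac\gamma\varepsilon\ge\frac{e^{-t_-^2/2}+e^{-t_+^2/2}}{2\pi}\log(2J-1)-1+o(1).$$
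Choose $J$ so that the first term exceeds two. Then $\gamma>0$ for all small $\varepsilon$. ∎

## V. The Number of Particles

The entry probability in Lemma 4.3 is exponentially small in $N$. Theorem 4.1 therefore does not predict divergence in a short simulation. With a Gaussian dither, one large threshold moves all particles at once, and divergence starts within a time polynomial in $N$.

**Theorem 5.1 (Lower Bounds).**

(a) In each case of Theorem 4.1, $\mathcal E_n\ge c\,e^{cn-CN}-V$ for all $N$ and all $n\ge n_0$, where $n_0$ does not depend on $N$.

(b) Take $\Sigma_{0.99}$ and $q_n=\operatorname{sign}(y_n-\theta_n)$, where the known dithers $\theta_n$ are independent standard normals. Probabilities include the dither. For every $\eta\in(0,1)$ there is $C_\eta$ such that, with probability at least $1-\eta$, some time $m\le(2N)^{C_\eta}$ satisfies
$$|h\hat x_n^N|\ge e^{(n-m)/1000}\qquad\text{for all }n\ge m.$$
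Moreover, for all $n,N\ge1$,
$$\mathcal E_n\ge(2N)^{-C}e^{n/500}-V.$$

*Proof.* For (a), apply Lemma 4.4(ii) with $\gamma'=\gamma_0/2$. Choose $n_0$ so that $\mathbb P(m\le n_0)\ge1/2$, and use (2). For (b), see the Appendix. ∎

Merely to match the constant estimate $0$ at time $n$, the KLPF thus needs $\Omega(n)$ particles in case (a) and $e^{\Omega(n)}$ in case (b). The second bound has the largest possible order.

**Theorem 5.2 (Upper Bound).** Consider any system of Section II, any policy with at most $J$ cells per step, and $\alpha=1$. Then
$$\mathcal E_n-\mathbb E|x_n-\hat x_n|^2\le C^{n+1}\frac{\log 2N}{\sqrt N},$$
where $C$ depends only on the system and $J$.

*Proof.* See the Appendix. ∎

## VI. Examples

*Example 1 (A noisy sensor, and the bootstrap filter).* The output spectrum of $\Sigma_\rho$ is
$$f(\omega)=\frac{|1+\rho e^{i\omega}|^2}{|1-\rho e^{i\omega}|^4}>0.$$
Take $0<R<\min f$. By the Fejér–Riesz theorem, $f-R=|\varphi(e^{i\omega})|^2/|1-\rho e^{i\omega}|^4$ for a real quadratic $\varphi$. Some stable third order system with sensor noise $R$ therefore has the same spectrum, and hence the same $g_k$.

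The joint law of the record and the predictions $h\xi_n^i$ depends on the system only through the $g_k$. All lower bounds of Theorems 4.1 and 5.1 thus hold for this noisy system.

A bootstrap particle, in contrast, is $F$ times its parent plus unconditioned Gaussian noise. The largest of $N$ such noises has $L^2$ norm $O(\sqrt{\log2N})$, and $F$ is stable. So the bootstrap filter has mean squared error at most $C\log2N$ at all times, under every policy.

*Example 2 (A system from [1]).* Example 1 of [1] has
$$F=\begin{bmatrix}0.95&1&0\\0&0.9&10\\0&0&0.95\end{bmatrix},\qquad H=\begin{bmatrix}1&0&2\end{bmatrix},\qquad GWG^T=2I,\qquad R=2.5.$$
We start it with the steady state covariance. Since $\operatorname{tr}(AF^{k-1})=\operatorname{tr}F^k-g_k$, any $k\ge1$ with $|g_k|>2d$ forces $r>1$.

Let $S$ be the innovation variance in the original units. Filtering $y$ by the characteristic polynomial of $F$ gives a prediction error of variance less than $365$, so $S<365$. For $10\le j\le20$, the third entry of $HF^j$ is at least $10\binom j2(0.9)^{j-2}>193$. The 21 step prediction error variance therefore satisfies
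$$S\sum_{k=0}^{20}g_k^2\ge2\cdot11\cdot193^2.$$
Hence some $|g_k|$ exceeds $10$, and $r>1$. By Theorem 3.2, a policy with at most three cells gives $\limsup\mathcal E_n^{1/n}>1$ on this system for every number of particles.

*Example 3 (A limit of the results).* Definition 1 excludes thresholds computed from the particles, and this restriction matters. Suppose the sensor reports $\operatorname{sign}(y_n-h\hat x^N_{n-1})$. Some particle then has weight at least $1/2$. The density of each $Y-z$ is thus at most $2N$ times the standard normal density. As for the bootstrap filter, stability of $F$ gives $\sup_n\mathcal E_n\le C\log2N$. So on $\Sigma_{0.99}$, the KLPF has bounded error when the quantizer is centered at its own prediction, and diverges when it is centered at the optimal prediction.

## VII. Conclusions

The fixed time guarantees of the KLPF cannot be made uniform in time over all causal quantization policies. This fails already for a stable system with two states and a one bit quantizer. In the worst case, the number of particles needed at time $n$ is $e^{\Theta(n)}$. Apart from the boundary case $r=1$, the joint spectral radius decides which stable systems have bounded error under every policy. We have not determined whether the linear lower bound for fixed quantizers is sharp.

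## Appendix

### Proof of Theorem 5.1(b)

Put $\gamma_0=10^{-3}$. The bits eventually equal the signs of the stationary Gaussian process $y^\circ_n-\theta_n$. At nonzero lags, its correlations are those of $y^\circ$ multiplied by $\sigma_y^2/(\sigma_y^2+1)$. Since $\sigma_y^2>9\cdot10^5$, the bounds $\phi_1<0.0102$ and $\phi_{25}>0.2317$ still hold. By (10), $\gamma>\gamma_0$ almost surely.

*Step 1: Waiting for a large threshold.* Let $B\ge1$, and put $x_{-1}=0$. Let $\tau$ be the first $k\in\{0,4,8,\dots\}$ such that
$$y_k>\theta_k\ge B,\qquad y_{k+1}<\theta_{k+1},\qquad|\theta_{k+1}|,|\theta_{k+2}|,|\theta_{k+3}|\le1,\qquad|x_{k+3}|\le1.$$

The vectors $K$ and $FK$ are linearly independent. Given the past up to time $k-1$, the vector $(y_k,y_{k+1},x_{k+3})$ is therefore Gaussian with a fixed nonsingular covariance and a mean linear in $x_{k-1}$. If $|x_{k-1}|\le C_0$, the trial at $k$ succeeds with conditional probability at least $e^{-CB^2}$, where $C$ depends on $C_0$. To see this, restrict to $\theta_k\in[B,B+1]$, $y_k\in(B+1,B+2]$ and $y_{k+1}\in[-2,-1)$.

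By Markov's inequality, at least half of the first $t$ trials have $|x_{k-1}|\le C_0$, except with probability $2V/C_0^2$. Hence
$$\mathbb P(\tau\ge4t)\le 2V/C_0^2+\exp\big(-te^{-CB^2}/2\big).$$
Put $m=\tau+1$. For a suitable $C_\eta'$, we obtain $m\le e^{C'_\eta B^2}$ with probability at least $1-\eta/2$. Also $\mathbb P(m=1)\ge e^{-CB^2}$.

*Step 2: The later record.* Define
$$T_k=\sum_{j\ge1}(2j+1)(|\theta_{k+j}|+j+1)\,e^{\gamma_0j-L(k,k+j)}.$$
For deterministic $k$ this is almost surely finite, by (5) and $\gamma>\gamma_0$. By (5) and the definition of $\tau$,
$$T_m\le C\big(1+|\theta_{m+3}|+|\theta_{m+4}|+T_{m+4}\big).$$

The time $m+2$ is a stopping time, and $|x_{m+2}|\le1$. Given the past at that time, $x_{m+4}$ is Gaussian with bounded mean and the same nonsingular covariance as $x_1$. Its density relative to the law of $x_1$ is thus uniformly bounded in $L^2$.

Now $T_{m+4}$ is the same function of $x_{m+4}$ and fresh noises as $T_1$ is of $x_1$ and fresh noises. By Cauchy–Schwarz, the conditional probability of $T_{m+4}>t$ is at most $C\,\mathbb P(T_1>t)^{1/2}$. So there is $T^*\ge1$, depending only on $\eta$, such that $T_m\le T^*$ with conditional probability at least $1-\eta/4$.

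*Step 3: The particles.* Condition on the signal and the dither. By (4) and a union bound, with probability at least $1-\eta/4$,
$$U_{m+j}\le(j+1)\Lambda\quad\text{for all }j\ge0,\qquad\text{where }\Lambda=C''_\eta\sqrt{\log2N}\ge1.$$
Every particle at time $m-1$ has $p\ge B$. At time $m$, we have $Y\le\min(z,1)+\Lambda$. By (6), every particle at time $m$ satisfies
$$a\le1+2\Lambda-\rho B,\qquad b\le3+4\Lambda-\rho B.$$

Take $\beta=8\Lambda T^*$ and $B=(3+4\Lambda+\beta)/\rho$. On the events of Steps 2 and 3, Lemma 4.2 applies with $\sigma=-1$. Since $e^{L(m,n)}\ge e^{\gamma_0(n-m)}/T^*$, it gives
$$|h\hat x_n^N|\ge2\rho\Lambda e^{\gamma_0(n-m)}\ge e^{\gamma_0(n-m)}\qquad(n\ge m).$$
As $B^2=O_\eta(\log2N)$, Step 1 proves the first assertion.

For the second, take $\eta=1/2$. The event $m=1$ has probability at least $(2N)^{-C}$. Given this event, those of Steps 2 and 3 hold with probability at least $3/4$. Apply (2) and enlarge $C$. ∎

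### Proof of Theorem 5.2

We combine the standard martingale decomposition of [18] with Theorem 3.2(a). Fix the dither, if any, and a record $I_{0:n}$ of probability $P_*>0$. Let $\bar w_k$ be the average weight at time $k$. For a function $f$ of polynomial growth, put
$$f_k(\xi)=\mathbb E\big[f(\xi_n)\mathbf 1\{y_j\in I_j\text{ for }k<j\le n\}\mid\xi_k=\xi\big],$$
$$\Gamma_k(f)=\bar w_0\cdots\bar w_k\,\frac1N\sum_if_k(\xi^i_k).$$
Then $\Gamma_k(f)$ is a martingale, and $\Gamma_{-1}(f)=P_*\,\mathbb E[f(\xi_n)\mid I_{0:n}]$.

The new particles at each step are conditionally independent and identically distributed. Also $\bar w_k\le1$ and $|f_k|^2\le(|f|^2)_k$. Each martingale increment therefore has second moment at most $\Gamma_{-1}(|f|^2)/N$, so
$$\mathbb E|\Gamma_n(f)-\Gamma_{-1}(f)|^2\le\frac{n+1}N\,P_*\,\mathbb E\big[|f(\xi_n)|^2\mid I_{0:n}\big].$$

Take $f=1$. The event $\mathcal B=\{\Gamma_n(1)<P_*/2\}$ has conditional probability at most $4(n+1)/(NP_*)$. Averaging over at most $J^{n+1}$ records gives
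$$\mathbb P(\mathcal B)\le4(n+1)J^{n+1}/N.$$

Next take $f(\xi)=\xi-\hat x_n$, so that $\hat x_n^N-\hat x_n=\Gamma_n(f)/\Gamma_n(1)$. By (3) and the same averaging,
$$\mathbb E\big[|\hat x_n^N-\hat x_n|^2\mathbf 1_{\mathcal B^c}\big]\le4(n+1)VJ^{n+1}/N.$$
On $\mathcal B$, Cauchy–Schwarz and Theorem 3.2(a) bound the contribution by $C^{n+1}\log(2N)\,\mathbb P(\mathcal B)^{1/2}$.

Finally, $x_n$ and $\hat x_n^N$ are conditionally independent given the record. Hence $\mathcal E_n-\mathbb E|x_n-\hat x_n|^2=\mathbb E|\hat x_n^N-\hat x_n|^2$, and the theorem follows. ∎
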